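# Sharp limits on the trade-off between model accuracy and constraint tightening in MPC with certified Gated Recurrent Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust Model Predictive Control of Schimperna and Magni uses a single-layer Gated Recurrent Unit (GRU) whose weights satisfy a stability inequality. Its output constraints are tightened by the worst-case model error $\varepsilon$ and by terms proportional to the norm of the output weights. We show that, for some stable nonsmooth single-input single-output plants, these two quantities cannot both be small, at any network width. For a first-order lag followed by a rectifier, the least output norm is $\varepsilon^{-1+o(1)}$. If the recurrent reset-gate weights stay bounded, it is $\exp((\tau/2+o(1))\ln^2(1/\varepsilon))$, where $\tau$ is the time constant. For the worst Lipschitz fading-memory plant, with no such restriction, it is $\exp((\tau/4+o(1))\ln^2(1/\varepsilon))$. For that plant, if the observer is initialized a priori, an unknown past input of amplitude $\delta$ forces either initial infeasibility or a permanent tightening of at least $\delta^{1+o(1)}$. For the rectified lag, a contractive GRU that violates the inequality avoids the loss in tightening.

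*Keywords:* Robust control of nonlinear systems; Constraint tightening; Recurrent neural networks; Fundamental limitations.

## I. Introduction

Model Predictive Control (MPC) can enforce constraints on a plant known only through a learned model, provided that the constraints are tightened to cover the uncertainty. For a Gated Recurrent Unit (GRU) model, the uncertainty consists of the model error and of the error in the estimate of the hidden state. The first can be reduced by enlarging the network. It is then natural to ask what happens to the effect of the second.

In [2] an inequality on the GRU weights, written $\nu<1$, is shown to imply incremental input-to-state stability. The experiments reported there suggest that enforcing it does not harm accuracy when the plant is stable. In [3] it is used to design an observer and a nominal MPC. In [1] Schimperna and Magni add a constraint tightening based on [4], and prove recursive feasibility and input-to-state stability under model error. They note that any horizon gives recursive feasibility when the error is small and the observer gains are suitably tuned. Weight conditions for other recurrent architectures are derived in [5], [6].

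Universal approximation of fading-memory systems is established in [7], [8]. In [9] the metric entropy of Lipschitz fading-memory systems is computed and attained by ReLU networks, with no stability inequality imposed. The lower bounds of [10], [11] concern plants whose memory is too long for a stable model, whereas the plants considered here forget exponentially fast. Closest in method are [12], [13], where Rademacher complexity yields polynomial lower bounds for norm-constrained feedforward networks over smoothness classes in a fixed dimension.

In this paper we determine how large the output weights of a GRU with $\nu<1$ must be to reach a worst-case error $\varepsilon$. The width, the input weights and the biases are arbitrary. For plants with time constant $\tau$ and Hölder exponent $\beta$, put $\ell=\beta^{-1}\ln(1/\varepsilon)$. As $\varepsilon\to0$, the logarithm of the least output norm is asymptotic to the following.

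| Plant | $\nu<1$, bounded recurrent reset-gate weights | $\nu<1$ only |
|---|---|---|
| Rectified first-order lag | $\tau\ell^2/2$ | $\ell$ |
| Worst fading-memory plant | $\tau\ell^2/2$ | $\tau\ell^2/4$ |

In the first column, a plant with one state is as hard as any plant in the class. That bound comes from a width-independent estimate of the mixed variation of a GRU. All four lower bounds also hold for the output norm multiplied by the diameter of the reachable set, so they are not an effect of state scaling. We use them to derive limits on the feasibility of the MPC of [1].

### A. Notation

The symbol $\|\cdot\|$ denotes the infinity norm of a vector and the induced norm of a matrix. For a row it is therefore the sum of the absolute values. The element-wise product is $\circ$, $|M|$ is the element-wise absolute value, $\sigma(s)=1/(1+e^{-s})$ and $s_+=\max\{s,0\}$. For a set $S$ of indices, $\partial_S=\prod_{j\in S}\partial/\partial v_j$.

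We fix $\lambda\in(0,1)$ and $\beta\in(0,1]$, and write
$$\tau=\frac1{\ln(1/\lambda)},\qquad \ell=\frac{\ln(1/\varepsilon)}{\beta},\qquad \ell_\delta=\ell-\ln\frac1\delta .$$
Constants $C$, and those in $O(\cdot)$, may change from line to line. Unless otherwise stated, they depend at most on $\lambda$ and $\beta$.

## II. Plants and Gated Recurrent Unit models

### A. Plants

The input $u\in[-1,1]$ and the output $y$ are scalar, and the plant is initially at rest. The class $\mathcal P$ consists of the plants $y_k=F(u_{k-1},u_{k-2},\dots)$ with $F(0)=0$ and
$$|F(v)-F(v')|\le\Big(\sum_{j\ge0}\lambda^j|v_j-v_j'|\Big)^\beta. \tag{1}$$
It contains the *rectified lag*
$$p_{k+1}=\lambda p_k+(1-\lambda)u_k,\qquad y_k=G(p_k),\qquad G(p)=p_+^\beta. \tag{2}$$
For $\beta=1$ the output map is a rectifier. For $\beta=1/2$ it is the characteristic of an orifice.

### B. Certified models

The GRU has state $x\in\mathcal X=[-1,1]^n$, output $\xi=U_ox+b_o$ and dynamics
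$$\begin{aligned}x^+&=f(x,u)=z\circ x+(1-z)\circ h,\\ z&=\sigma(W_zu+U_zx+b_z),\qquad r=\sigma(W_ru+U_rx+b_r),\\ h&=\tanh(W_hu+U_h(r\circ x)+b_h).\end{aligned}$$
Let $\bar\sigma_z=\sigma(\|[W_z\ U_z\ b_z]\|)$, $\bar\sigma_r=\sigma(\|[W_r\ U_r\ b_r]\|)$ and $\bar\phi_h=\tanh\|[W_h\ U_h\ b_h]\|$. We call the GRU *certified* if it satisfies the condition of [1], [2]:
$$\nu=\underbrace{\|U_h\|\Big(\tfrac14\|U_r\|+\bar\sigma_r\Big)}_{\nu_h}+\underbrace{\frac{1+\bar\phi_h}{4(1-\bar\sigma_z)}\|U_z\|}_{\nu_z}<1. \tag{3}$$
In that case $f(\cdot,u)$ is a contraction of $\mathcal X$ with factor $\rho_s=\bar\sigma_z+(1-\bar\sigma_z)\nu<1$ [1]. We denote by $\bar x$ its equilibrium for $u=0$, and set
$$c=\|U_o\|,\qquad K=\|U_r\|.$$

**Definition 1 (Accuracy).** A model has accuracy $\varepsilon$ if, for every input sequence, some initial state in $\mathcal X$ gives $|y_k-\xi_k|\le\varepsilon$ for all $k$.

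This is the uncertainty description of [1], with $\bar w_y=\varepsilon$. For a certified model the initial state $\bar x$ works for every input. To see this, precede the input by $T$ zeros and let $T\to\infty$.

**Definition 2 (Spread).** For $\delta\in(0,1]$, let $R_\delta$ be the diameter of the set of states reachable from $\bar x$ with $|u_k|\le\delta$. The spread is $\Gamma_\delta=cR_\delta$. We write $R=R_1$ and $\Gamma=\Gamma_1$.

Since $\Gamma\le2c$, we prove lower bounds for $\Gamma$ and upper bounds for $c$.

## III. Bounds on the output weights

### A. The rectified lag

Large input weights allow a unit to switch abruptly, so the derivatives of a certified GRU have no uniform pointwise bound. The integrals of its mixed derivatives do have one.

**Lemma 3.** Consider a certified GRU, two states $x_a,x_b\in\mathcal X$ and $d\ge1$. Let $\xi^a(v)$ and $\xi^b(v)$ be the outputs reached from these states after the inputs $v=(v_1,\dots,v_d)$. Let $D$ bound the diameter of the set of states reachable in at most $d$ steps from the segment $[x_a,x_b]$. Then, for every $S\subseteq\{1,\dots,d\}$,
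$$\int_{[-1,1]^d}|\partial_S(\xi^b-\xi^a)|\,dv\le c\,\|x_b-x_a\|\,(1+KD)^d\exp(Cd^{9/5}),$$
where $C$ is an absolute constant.

**Proof:** See Appendix B.

The kink of (2) forces one of these integrals to grow like $\exp(d^2/(2\tau))$ when $d\approx\tau\ell$. Because $9/5<2$, the comparison preserves the leading constant.

**Theorem 4.** If $\ell\ge C$, every certified model of (2) with accuracy $\varepsilon$ satisfies
$$\ln\Gamma\ge\frac\tau2\big(\ell-\ln(1+K)\big)_+^2-C\ell^{9/5} \tag{4}$$
and, whatever the value of $K$,
$$\ln\Gamma\ge\ell-C\sqrt\ell. \tag{5}$$

**Proof:** See Appendix C.

### B. A worst-case plant

For the next plant the growth is superpolynomial under (3) alone.

**Theorem 5.** There is a plant $F^*\in\mathcal P$ with the following property. Whenever $\delta\in(0,1]$ and $\ell_\delta\ge C$, every certified model of $F^*$ with accuracy $\varepsilon$ satisfies
$$\ln\Gamma_\delta\ge\frac\tau4\ell_\delta^2-C\ell. \tag{6}$$

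**Proof:** See Appendix D.

**Remark 6.** The plant $F^*$ is obtained by a random choice and is not claimed to have finite order. Keeping only the first $s\ge2$ lags in the construction gives a plant that depends on the last $s$ inputs and requires $\Gamma\ge\varepsilon e^{(s-2)\ell/2}/(C_s\sqrt\ell)$. Hence no fixed power of $1/\varepsilon$ suffices for all plants of finite order.

### C. Matching constructions

**Theorem 7.** If $\ell\ge C$, the following certified models of accuracy $\varepsilon$ exist.

(a) For every plant in $\mathcal P$, a model with $U_r=U_z=0$ and $\ln c\le\tau\ell^2/2+C\ell\ln\ell$. It can be chosen so that $\Gamma_\delta\le\varepsilon$ for $\delta\le e^{-\ell}/(C\ell)$.

(b) For every plant in $\mathcal P$, a model with $\ln c\le\tau\ell^2/4+C\ell\ln\ell$.

(c) For the plant (2), a model with $c\le Ce^\ell$.

**Proof:** See Appendix E.

Theorems 4, 5 and 7 establish the table of the Introduction, both for $c$ and for $\Gamma$.

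## IV. Consequences for the MPC design

### A. Tightened constraints

Let the output be constrained to an interval of length $H$. At time $k$ and prediction step $i$, the MPC of [1] moves each end of the interval inwards by $\varepsilon+a_i\hat e_k+b_i$, where
$$\begin{aligned}a_0&=c, & a_{i+1}&=\rho_oa_i+\rho_s^iL_{max}c,\\ b_0&=0, & b_{i+1}&=b_i+(a_i+c\rho_s^i)\bar w,\end{aligned}\qquad \hat e_{k+1}=\rho_o\hat e_k+\bar w .$$
Here $\hat e_k$ bounds the observer error, $\rho_o\ge\bar\sigma_z\ge1/2$ is the observer rate, and $\bar w\ge\kappa\varepsilon$. The constant
$$\kappa=\tfrac14(1+\bar\phi_h)\|L_z\|+\tfrac14\bar\sigma_z\|U_h\|\|L_r\|$$
measures the observer gains $L_z,L_r$. With zero gains, $L_{max}=0$ and one can take $\bar w=0$.

Feasibility at time $k$ requires a nonempty interval at $i=0$. The set-point assumption of [1] requires one at $i=N$, and $b_N\ge b_1\ge2c\kappa\varepsilon$. For every horizon $N\ge1$ these two requirements imply, respectively,
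$$2c\,\hat e_k\le H,\qquad 2\kappa\varepsilon\Gamma\le H. \tag{7}$$

### B. Feasibility analysis

The guarantees of [1] need $\|x_0-\hat x_0\|\le\hat e_0$. We consider the following start-up situation.

**Assumption 8.** Before time $0$, the plant and the model state are driven from rest by an unknown finite input sequence with $|u|\le\delta$. The values $\hat x_0$ and $\hat e_0$ are fixed in advance, and $\|x_0-\hat x_0\|\le\hat e_0$ for every such sequence.

**Theorem 9.** Fix $H$, and consider the MPC of [1] with any certified model of accuracy $\varepsilon$, any admissible observer gains and any horizon. Suppose that the plant is $F^*$, or that it is (2) and $K$ is bounded by a fixed constant.

(a) Under Assumption 8, feasibility at time $0$ implies $\varepsilon\ge\delta^{\beta+o(1)}$ as $\delta\to0$.

(b) Under Assumption 8 with $\delta$ fixed and $\varepsilon$ small enough, the optimization is infeasible at every time $k\le\tau\ell^2/4$, whatever inputs are applied meanwhile.

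(c) For $\varepsilon$ small enough, the set-point assumption implies $\kappa\le\exp(-\tau\ell^2/5)$.

For the plant (2) with unrestricted $K$, statement (a) holds with $\beta(1+\beta)$ in place of $\beta$.

**Proof:** See Appendix F.

**Remark 10.** The unknown past input affects the plant output by $O(\delta^\beta\lambda^{\beta k})$, while the tightening $\varepsilon$ never decays. Statement (a) says that the controller must keep essentially the whole initial uncertainty forever.

The exponent $\beta$ is attained. Theorem 7(a) gives a model with $\varepsilon=\delta^{\beta-o(1)}$ and $\Gamma_\delta\le\varepsilon$. With zero gains, $\hat x_0=\bar x$ and $\hat e_0=R_\delta$, every tightening is at most $2\varepsilon$. If $y=0$ is interior to the constraints and $\delta$ is small, the zero input is then feasible for regulation at $\bar x$.

## V. Example without the weight condition

For the rectified lag with $\beta=1$, the loss is caused by (3). Neither the GRU architecture nor contraction in the infinity norm forces it.

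**Proposition 11.** Let $\beta=1$. For every $\varepsilon>0$, the plant (2) has a GRU model of accuracy $\varepsilon$ such that
$$\|f(x,u)-f(x',u)\|\le\lambda\|x-x'\|\quad\text{on }\mathcal X,\qquad \Gamma_\delta\le8\delta\quad\text{for all }\delta\in(0,1].$$

**Proof:** See Appendix G.

With zero observer gains, this model satisfies the Lyapunov inequalities used in [1] with $\rho_s=\rho_o=\lambda$ and $\kappa=L_{max}=0$. Taking $\hat x_0=\bar x$ and $\hat e_0=R_\delta$, its tightening is at most $\varepsilon+8\delta\lambda^{k+i}$, with $\varepsilon$ arbitrarily small.

## VI. Conclusion

Certified single-layer GRUs approximate every plant in $\mathcal P$ to any accuracy. For the rectified lag and for the worst plant, however, their output weights must grow at the rates determined here, regardless of width. In the MPC of [1] this limits initial feasibility, the start-up time and the observer gains. The lower bounds are asymptotic and use nonsmooth plants, and no claim is made for analytic plants. Proposition 11 indicates that a certificate based on the Jacobian of the network, in place of products of weight norms, can give a much smaller tightening.

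## References

[1] I. Schimperna, L. Magni. Robust constrained nonlinear Model Predictive Control with Gated Recurrent Unit model – Extended version. arXiv:2307.10069.

[2] F. Bonassi, M. Farina, R. Scattolini. On the stability properties of Gated Recurrent Units neural networks. arXiv:2011.06806.

[3] F. Bonassi, A. La Bella, M. Farina, R. Scattolini. Nonlinear MPC design for incrementally ISS systems with application to GRU networks. *Automatica*, 2024.

[4] J. Köhler, F. Allgöwer, M. A. Müller. A simple framework for nonlinear robust output-feedback MPC. *European Control Conference*, 2019.

[5] W. D'Amico, A. La Bella, M. Farina. An incremental input-to-state stability condition for a generic class of recurrent neural networks. arXiv:2210.09721.

[6] S. De Carli, D. Previtali, M. Mazzoleni, F. Previdi. Stability properties of Minimal Gated Unit neural networks. arXiv:2603.03017.

[7] S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits and Systems*, 1985.

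[8] L. Gonon, J.-P. Ortega. Fading memory echo state networks are universal. arXiv:2010.12047.

[9] Y. Pan, C. Hutter, H. Bölcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250.

[10] Z. Li, J. Han, W. E, Q. Li. On the curse of memory in recurrent neural networks: approximation and optimization analysis. arXiv:2009.07799.

[11] Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.

[12] Y. Jiao, Y. Wang, Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. arXiv:2201.09418.

[13] F. P. Maiale, A. Trofimova, A. De Marinis. Approximation bounds for norm constrained deep neural networks. arXiv:2512.20422.

[14] A. Benedek, R. Panzone. The spaces $L^p$, with mixed norm. *Duke Math. J.*, 1961.

[15] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

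[16] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Information Theory*, 1993.

[17] A. Orvieto et al. Universality of linear recurrences followed by non-linear projections: finite-width guarantees and benefits of complex eigenvalues. arXiv:2307.11888.

## Appendix

### A. Preliminary bounds

All constants in Appendices A and B are absolute. Since $\bar\sigma_z,\bar\sigma_r\ge1/2$, condition (3) gives
$$\|U_z\|<2,\qquad (K+2)\|U_h\|<4. \tag{8}$$
The first lemma shows that the update gate forgets at a universal rate, even when $\rho_s$ is close to $1$.

**Lemma 12.** For a certified GRU there is a constant nonnegative matrix $P$, with $\|P\|\le1$, such that
$$|\partial f_i/\partial x_j|\le z_i\mathbf 1_{i=j}+(1-z_i)P_{ij}\quad\text{on }\mathcal X\times[-1,1]. \tag{9}$$
If two trajectories in $\mathcal X$ receive the same $L\ge1$ inputs, their update gates at the next common input differ by at most $L^{-1/4}$.

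**Proof:** Differentiating $f$ gives (9) with
$$P=|U_h|\big(\bar\sigma_rI+\tfrac14|U_r|\big)+\bar\sigma_z(1+\bar\phi_h)|U_z|.$$
Let $\zeta=\|U_z\|$. Since $\bar\sigma_z\ge\sigma(\zeta)$, we have $4\bar\sigma_z(1-\bar\sigma_z)\le1-\tanh^2(\zeta/2)$. Therefore
$$\|P\|\le\nu_h+4\bar\sigma_z(1-\bar\sigma_z)\nu_z\le1-\nu_z\tanh^2(\zeta/2).$$
Now $\nu_z\ge\zeta/2$, and $\nu_z<1$ gives $1-z_i\ge1-\bar\sigma_z\ge\zeta/4$. Also $\tanh(\zeta/2)\ge\zeta/3$ for $\zeta\le2$. The row sums in (9) are thus at most $1-\zeta^4/72$.

It follows that the two gates differ by at most $(\zeta/2)\exp(-L\zeta^4/72)$. The maximum over $\zeta$ is $\frac12(18/(eL))^{1/4}\le L^{-1/4}$. $\square$

Let $\mathcal D\subseteq\mathcal X$ have diameter at most $D$, and suppose that it contains a point $x^*$ and all the points $f(x^*,u)$. Define
$$B_m=\max_i\sum_{j_1,\dots,j_m}\sup_{x\in\mathcal D,\,|u|\le1}|\partial_{x_{j_1}}\!\cdots\partial_{x_{j_m}}f_i|,$$
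$$B_m'=\max_i\sum_{j_1,\dots,j_m}\int_{-1}^1\sup_{x\in\mathcal D}|\partial_u\partial_{x_{j_1}}\!\cdots\partial_{x_{j_m}}f_i|\,du .$$

**Lemma 13.** There is an absolute constant $t_0>0$ such that, for every certified GRU and $t=t_0/(K+2)$,
$$\frac{B_mt^m}{m!}\le Ct\quad(m\ge1),\qquad \frac{B'_mt^m}{m!}\le Ct(1+KD)\quad(m\ge0).$$

**Proof:** We may assume $D\le2$. For a smooth function $g$, put
$$\mathsf m(g)=\sum_{\alpha\ne0}\frac{t^{|\alpha|}}{\alpha!}\sup|\partial_x^\alpha g|,\qquad |g|_t=\sup|g|+\mathsf m(g).$$
By the Leibniz rule, $|\cdot|_t$ is submultiplicative and $\mathsf m(g_1g_2)\le|g_1|_t\mathsf m(g_2)+\mathsf m(g_1)|g_2|_t$.

For $\phi\in\{\sigma,\tanh\}$, Cauchy's estimate on discs of radius one gives $|\phi^{(j)}(s)|\le Cj!e^{-|s|}$ for $j\ge1$. If $\mathsf m(g)\le1/2$, the chain rule then gives
$$\mathsf m(\phi(g))+\mathsf m(\phi'(g))\le C\,\mathsf m(g)\sup e^{-|g|}. \tag{10}$$

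*Bound on $B_m$.* Take the suprema over $x\in\mathcal D$ and $|u|\le1$. Fix a unit $i$, and let $a_z$, $a_h$ and $a_{r,j}$ be the arguments of $z_i$, $h_i$ and $r_j$. We have $\mathsf m(a_{r,j})\le t_0$, hence $\mathsf m(r_jx_j)\le Ct_0$. By (8), $\mathsf m(a_h)\le Ct$ and $\mathsf m(a_z)\le2t$. Fix $t_0$ so small that these quantities are at most $1/2$. Then (10) gives $\mathsf m(f_i)\le Ct$, which implies the first claim.

*Bound on $B_m'$ for $m\ge1$.* Now fix $u$ and take the suprema over $x\in\mathcal D$ only. Omitting the index $i$ on input weights and biases, write $\partial_uf_i=q_1+q_2$, with
$$q_1=W_z\sigma'(a_z)(x_i-h_i)+(1-z_i)W_h\tanh'(a_h),$$
$$q_2=(1-z_i)\tanh'(a_h)\sum_j(U_h)_{ij}W_{r,j}\sigma'(a_{r,j})x_j .$$
On $\mathcal D$, the term $(U_rx)_j$ ranges in an interval of length at most $KD$. Hence
$$\int|W_{r,j}|\sup_{\mathcal D}e^{-|a_{r,j}|}\,du\le2+KD.$$
Since $\|U_h\|\le Ct$, we obtain $\int|q_2|_t\,du\le Ct(1+KD)$.

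The state-dependent parts of $a_z$ and $a_h$ are bounded by $2$. So (10) gives $\mathsf m(q_1)\le CtE(u)$, where
$$E(u)=|W_z|e^{-|W_zu+b_z|}+|W_h|e^{-|W_hu+b_h|},\qquad \int E\,du\le4.$$
This proves the second claim for $m\ge1$.

*Bound on $B_0'$.* It remains to estimate $\int\sup|q_1|\,du$. Let $z^*(u)=z_i(x^*,u)$ and
$$g(u)=z^*(u)x_i^*+(1-z^*(u))\tanh(W_hu+b_h).$$
By the mean value theorem, $\sup_{\mathcal D}|q_1-g'|\le C(D+\|U_h\|)E(u)$. Moreover $|g-f_i(x^*,\cdot)|\le\|U_h\|$, so the oscillation of $g$ is at most $D+2\|U_h\|$.

The function $g$ is a quotient of two sums of at most four real exponentials. The numerator of $g'$ has at most 16 such terms, so it vanishes identically or has at most 15 zeros. Thus $\int|g'|\le16(D+2\|U_h\|)$. Finally $D+\|U_h\|\le Ct(1+KD)$, because $(K+2)D\le KD+4$. $\square$

### B. Proof of Lemma 3

Assume $\varrho=\|x_b-x_a\|>0$. Put $x_0=x_a+v_0(x_b-x_a)$ for $v_0\in[0,1]$, and $x_k=f(x_{k-1},v_k)$. Lemma 13 applies to the set $\mathcal D$ of all these states with $k\le d$, and $x^*=x_a$.

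*Mixed norms.* For $S\subseteq\{0,\dots,d\}$, let $[g]_S$ be the following mixed norm [14] of $\partial_Sg$. Successively in $v_0,v_1,\dots,v_d$, take the $L^1$ norm if the index belongs to $S$, and the supremum otherwise. For a vector, take the maximum over the components. Hölder's inequality, applied one variable at a time, shows that
$$\text{the mixed norm of }\prod_{T\in\pi}\partial_Tg_T\text{ is at most }\prod_{T\in\pi}[g_T]_T \tag{11}$$
for every partition $\pi$ of $S$.

Let $L=\lceil d^{4/5}\rceil$ and $\eta=L^{-1/4}$. For positive numbers $\omega_0$ and $\omega_1=\dots=\omega_d=\omega$ chosen below, define
$$w_k(S)=\prod_{j\in S}\omega_j\,2^{-\min\{k-j,L\}}(1+\eta)^{-(k-j)},\qquad J_k=\frac1t\sum_{\emptyset\ne S\subseteq\{0,\dots,k\}}w_k(S)[x_k]_S.$$
The chain rule expresses $\partial_Sx_k$ as a sum over the partitions of $S\setminus\{k\}$. Assuming $J_{k-1}\le1/2$, we bound three groups of terms.

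*Terms with $k\notin S$ and one block.* Such a term is $(\partial f/\partial x)\,\partial_Sx_{k-1}$. By (9), its mixed norm is at most $2[x_{k-1}]_S$. If $S$ contains an index $j\ge k-L$, the factor $2$ is absorbed by $w_k(S)\le w_{k-1}(S)/2$.

Otherwise, fix $v_{k-L},\dots,v_k$, over which the mixed norm takes outer suprema. By Lemma 12, as the earlier variables change, $z_i$ stays in an interval $[z_-,z_+]$ of length at most $\eta$. Then (9) bounds the inner norm by
$$(z_++1-z_-)[x_{k-1}]_S\le(1+\eta)[x_{k-1}]_S,$$
and $w_k(S)\le w_{k-1}(S)/(1+\eta)$. The whole group therefore contributes at most $J_{k-1}$ to $J_k$.

*Terms with $k\notin S$ and $m\ge2$ blocks.* The weights are multiplicative over blocks and decrease with $k$. Each partition into $m$ blocks occurs $m!$ times in the expansion of $(tJ_{k-1})^m$. By (11) and Lemma 13, the contribution is at most
$$\frac1t\sum_{m\ge2}B_m\frac{(tJ_{k-1})^m}{m!}\le CJ_{k-1}^2.$$

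*Terms with $k\in S$.* For fixed $v_k$, bound the derivatives of $f$ by their suprema on $\mathcal D$ and apply (11). Then integrate in $v_k$. The contribution is at most
$$\frac\omega t\sum_{m\ge0}B'_m\frac{(tJ_{k-1})^m}{m!}\le C\omega(1+KD).$$

*Choice of the weights.* We have shown that, for some absolute $C_1\ge1$,
$$J_k\le J_{k-1}+C_1J_{k-1}^2+C_1\omega(1+KD).$$
Take
$$\gamma=\frac1{C_1(2d+1)^2},\qquad \omega=\frac\gamma{C_1(1+KD)},\qquad \omega_0=\frac{\gamma t}\varrho .$$
Then $J_0=\gamma$, and by induction $J_k\le(2k+1)\gamma\le1/2$ for $k\le d$. Consequently, for $S\subseteq\{1,\dots,d\}$,
$$[x_d]_{S\cup\{0\}}\le\frac\varrho\gamma\,\omega^{-d}\big(2^Le^{\eta d}\big)^{d+1}\le\varrho(1+KD)^d\exp(Cd^{9/5}).$$
Since $\xi^b-\xi^a=\int_0^1U_o\,\partial_{v_0}x_d\,dv_0$, the integral in the lemma is at most $2^dc\,[x_d]_{S\cup\{0\}}$. $\square$

### C. Proof of Theorem 4

Put $\alpha_k=(1-\lambda)\lambda^{d-k}$ and $p(v)=\sum_{k=1}^d\alpha_kv_k$. The responses of (2) from $p=1$ and from $p=0$ differ after $d$ steps by
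$$Y(v)=G(p(v)+\lambda^d)-G(p(v)).$$

**Lemma 14.** Let $g$ be smooth on $[-1,1]^d$, with $|g-Y|\le2\varepsilon$ and $\int|\partial_Sg|\le V$ for all $S$. There is a constant $C_2$ such that, if $C_2\le d\le\tau(\ell-C_2)$, then
$$\ln V\ge(d-2)\ell-\frac{d^2}{2\tau}-Cd.$$

**Proof:** The tempered function $G$ is not smooth, so its Fourier transform is not supported in $[-1,1]$. Hence there is a complex Schwartz function $\psi$ with $\int G\psi=1$ whose Fourier transform is compactly supported outside $[-1,1]$. Dividing that transform by the $d$-th power of the frequency shows that $\psi$ has a $d$-fold antiderivative bounded independently of $d$. Define $\Omega$ by $\Omega^{-\beta}=8\varepsilon\int|\psi|$, so that $\ln\Omega=\ell+O(1)$.

Let $\chi(v)=\chi_1(v_d)\prod_{k<d}\chi_2(v_k)$, where $\chi_1$ and $\chi_2$ are fixed smooth functions. The function $\chi_1$ takes values in $[0,1]$, has compact support in $(-1,1)$, and equals $1$ on $[-1/2,1/2]$. The function $\chi_2$ is a probability density supported in $|v_k|\le(1-\lambda)/8$. Define
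$$\mathcal T(g)=(1-\lambda)\Omega\int g(v)\chi(v)\,\psi\big(\Omega(p(v)+\lambda^d)\big)\,dv.$$

*Lower bound.* Substitute $s=\Omega(p(v)+\lambda^d)$ for $v_d$. Then $\mathcal T(g)$ is an average, over $v_1,\dots,v_{d-1}$, of $\int g\chi_1\psi(s)\,ds$. In particular $|\mathcal T(g-Y)|\le\Omega^{-\beta}/4$.

For $C_2$ large we have $\lambda^d\le(1-\lambda)/8$, and so $\chi_1=1$ whenever $|s|\le\Omega\lambda^d$. The function $\Omega^\beta Y=G(s)-G(s-\Omega\lambda^d)$ lies between $0$ and $G(s)$, and equals $G(s)$ for $s\le\Omega\lambda^d$. Therefore
$$|\Omega^\beta\mathcal T(Y)-1|\le\int_{\Omega\lambda^d}^\infty G|\psi|\le\frac12$$
for $C_2$ large, because $\ln(\Omega\lambda^d)\ge C_2-O(1)$. Thus $|\mathcal T(g)|\ge\Omega^{-\beta}/4$.

*Upper bound.* Integrate by parts once in each variable. There are no boundary terms, and
$$|\mathcal T(g)|\le\frac{C\Omega}{\prod_k\Omega\alpha_k}\int|\partial_{\{1,\dots,d\}}(g\chi)|\le C^d\Omega^{1-d}\lambda^{-d^2/2}V.$$
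Comparing the two bounds and using $\beta\le1$ proves the lemma. $\square$

Let $x_a$ and $x_b$ be the equilibria of the model for $u=0$ and $u=1$. They lie in the closure of the reachable set, so $c\|x_b-x_a\|\le\Gamma$. Holding the input constant for a time tending to infinity, and then applying $v$, shows that $|\xi^b-\xi^a-Y|\le2\varepsilon$. The same limit gives $\Gamma\ge1-2\varepsilon$.

By contraction, a trajectory starting on $[x_a,x_b]$ stays within $R$ of the one starting at $x_a$. We may therefore take $D=\min\{2,3R\}$. Lemmas 3 and 14 give, for $C_2\le d\le\tau(\ell-C_2)$,
$$\ln\Gamma\ge(d-2)\ell-\frac{d^2}{2\tau}-d\ln(1+KD)-Cd^{9/5}. \tag{12}$$

*Proof of (4).* Let $\tilde\ell=\ell-\ln(1+K)$ and $d=\lfloor\tau(\tilde\ell-C_2)\rfloor$. If $d<C_2$, then $\tilde\ell\le C$ and (4) follows from $\Gamma\ge1/2$. Otherwise (12), with $D\le2$, gives
$$\ln\Gamma\ge d\tilde\ell-\frac{d^2}{2\tau}-C\ell^{9/5}\ge\frac\tau2\tilde\ell^2-C\ell^{9/5}.$$

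*Proof of (5).* We may assume $\ln\Gamma\le\ell$. With $d=\lfloor\sqrt\ell\rfloor$, inequality (12) gives $\ln(1+3KR)\ge\ell-C\sqrt\ell$. Hence
$$KR\ge e^{\ell-C\sqrt\ell}. \tag{13}$$

Now replace $U_h$ and $U_r$ by zero. The new network is certified. By (8), its transition map differs from $f$ by at most $4/K$. Start it from the same states $x_a$ and $x_b$. Since $f$ is nonexpansive, after $d$ steps its outputs differ from the original ones by at most $4dc/K$. Their difference thus approximates $Y$ within $2\varepsilon'$, where $\varepsilon'=\varepsilon+4dc/K$.

Let $\ell'=\beta^{-1}\ln(1/\varepsilon')$. Either $d>\tau(\ell'-C_2)$, or Lemmas 3 and 14 apply to the new network and give
$$\ell\ge\ln\Gamma\ge(d-2)\ell'-C\ell.$$
In both cases $\ell'\le C\sqrt\ell$. Since $\varepsilon=e^{-\beta\ell}$, this forces $c/K\ge e^{-C\sqrt\ell}$. Multiplying by (13) proves (5). $\square$

### D. Proof of Theorem 5

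As in [12], we compare the Rademacher complexity of the models with that of the targets. The additional task here is to bound it in terms of $R_\delta$, uniformly in $K$ and in the input weights.

Let $A=A_1\times\dots\times A_d\subset[-\delta,\delta]^d$ have $M$ points, with $|A_k|\le m$. For independent uniform signs $\varsigma_v$ and a class $\mathcal S$ of functions on $A$, put
$$\operatorname{Rad}(\mathcal S)=\mathbb E\sup_{s\in\mathcal S}\Big|\sum_{v\in A}\varsigma_vs(v)\Big|.$$
We use two standard facts.

- Composing each coordinate $s(v)$ with a fixed $1$-Lipschitz function vanishing at zero, which may depend on $v$, at most doubles $\operatorname{Rad}$ [15, Theorem 4.12].
- For a union of $N_0$ classes of functions bounded by $C$, $\operatorname{Rad}$ exceeds the largest individual value by at most $C\sqrt{M\ln N_0}$. This follows from the bounded differences inequality.

**Lemma 15.** Let $\mathcal S_k$ be the absolutely convex hull of the functions $v\mapsto(x_k(v)-\bar x)_i/R_\delta$, over all units of all certified GRUs with $R_\delta>0$, started at $\bar x$. Then
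$$\operatorname{Rad}(\mathcal S_d)\le C^dQ,\qquad Q=\sqrt{Mm\ln(2M)}.$$

**Proof:** Consider classes of functions bounded by an absolute constant. Each of the following operations produces another such class. Its complexity is at most $C$ times the sum of $Q$ and the complexities of the operands.

1. *Taking all bounded functions of $v_k$ alone.* Grouping the signs by the value of $v_k$ gives complexity at most $C\sqrt{Mm}$.

2. *Taking linear combinations whose coefficients have bounded absolute sum.* This is immediate.

3. *Taking products.* Use $4s_1s_2=(s_1+s_2)^2-(s_1-s_2)^2$ and the first fact.

4. *Replacing $s$ by $\Psi(a(v_k),\theta,s)$,* where the function $a$ and the number $\theta>0$ are arbitrary, and
$$\Psi(a,\theta,s)=\frac{\sigma(a+\theta s)-\sigma(a)}\theta=s\int_0^1\sigma'(a+\theta s\mu)\,d\mu.$$

To justify the last operation, let $|s|\le C_0$. If $\theta\ge M$, or if $\theta\le M$ and $|a|\ge(C_0+1)M$, then $|\Psi|\le C/M$. On the remaining rectangle, $\Psi$ is $C$-Lipschitz in $(a,\theta)$. So every $\Psi(a,\theta,\cdot)$ is within $C/M$ of one of $(CM)^4$ fixed $1$-Lipschitz functions vanishing at zero. Choosing one for each value of $v_k$ gives at most $(CM)^{4m}$ possibilities, and the two facts apply.

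Now let $s=(x_{k-1}-\bar x)/R_\delta$, whose components lie in $\mathcal S_{k-1}$. Let $\bar z,\bar r,\bar h$ be the gates and the candidate at $(\bar x,v_k)$, with arguments $\bar a_z,\bar a_r,\bar a_h$. These depend on $v_k$ alone. With $K_1=K+2$, we have componentwise
$$\begin{aligned}\tilde z&:=(z-\bar z)/R_\delta=\Psi(\bar a_z,R_\delta,U_zs),\\ \tilde r&:=(r-\bar r)/(K_1R_\delta)=\Psi(\bar a_r,K_1R_\delta,U_rs/K_1),\\ \tilde h&:=(h-\bar h)/R_\delta=2\Psi\big(2\bar a_h,R_\delta,\,2K_1U_h(\tilde r\circ x_{k-1})+2U_h(\bar r\circ s)\big),\\ \frac{x_k-\bar x}{R_\delta}&=\frac{f(\bar x,v_k)-\bar x}{R_\delta}+z\circ s+\tilde z\circ(\bar x-\bar h)+(1-z)\circ\tilde h.\end{aligned}$$
Here $x_{k-1}=\bar x+R_\delta s$, $z=\bar z+R_\delta\tilde z$ and $R_\delta\le2$. The first term on the right of the last line is a function of $v_k$ bounded by $1$.

By (8), these formulas use a fixed number of the four operations. Hence $\operatorname{Rad}(\mathcal S_k)\le C(\operatorname{Rad}(\mathcal S_{k-1})+Q)$. Since $\mathcal S_0=\{0\}$, the lemma follows. $\square$

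*Construction of $F^*$.* Index the past inputs by their lag, as in (1). For $q\ge1$ and $0\le i\le q$, let
$$A_{q,i}=\big\{v:\ v_0=2^{-q},\ \ v_j\in2^{-q}\lambda^{-j}\mathbb Z\cap[0,2^{-i}]\text{ for }j\ge1\big\}.$$
Grids of this type underlie the entropy count of [9]. All coordinates beyond the first $d=\lfloor\tau q\ln2\rfloor+1$ vanish, and $m\le2^q+1$. The cardinality $M$ satisfies
$$Cq^2\ge\ln M\ge\sum_{j\ge1}\big((q-i)\ln2-j/\tau\big)_+\ge\frac\tau2\big((q-i)\ln2\big)^2-q.$$

For each $q$, Markov's inequality and a union bound give signs on $A_{q,0}$ such that, for all $0\le i\le q$,
$$\sup_{s\in\mathcal S_d}\Big|\sum_{v\in A_{q,i}}\varsigma_vs(v)\Big|\le(q+2)C^dQ. \tag{14}$$
Here $\mathcal S_d$ and $Q$ refer to the grid $A_{q,i}$ and the amplitude $2^{-i}$.

Set $F^*(0)=0$, and $F^*(v)=\eta_q\varsigma_v$ on $A_{q,0}$, where $\eta_q=2^{-\beta(q+1)}/2$. In the weighted distance of (1), a point of $A_{q,0}$ is at least $2^{-q-1}$ away from the origin and from every other point of $\bigcup_{q'\ge q}A_{q',0}$. So (1) holds on all these points. McShane's formula
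$$F^*(v)=\inf_{v'}\Big\{F^*(v')+\Big(\sum_j\lambda^j|v_j-v'_j|\Big)^\beta\Big\},$$
with the infimum over those points, extends $F^*$ to a plant in $\mathcal P$.

*The lower bound.* Let $q$ be the largest integer with $\eta_q\ge3\varepsilon$, and let $i=\lceil\log_2(1/\delta)\rceil$. Then $q\ln2=\ell+O(1)$, and $i\le q$ when $\ell_\delta\ge C$.

Let $\bar\xi$ be the model output at $\bar x$. Accuracy $\varepsilon$ gives $\varsigma_v(\xi(v)-\bar\xi)\ge\varepsilon$ on $A_{q,i}$. In particular $\Gamma_{2^{-i}}>0$, and $(\xi-\bar\xi)/\Gamma_{2^{-i}}\in\mathcal S_d$. By (14) and $\Gamma_\delta\ge\Gamma_{2^{-i}}$,
$$\varepsilon M\le\Gamma_\delta(q+2)C^d\sqrt{Mm\ln(2M)}.$$
Thus $\ln\Gamma_\delta\ge\frac12\ln M-C\ell$, which gives (6). $\square$

### E. Proof of Theorem 7

It suffices to reach accuracy $C\varepsilon$, because rescaling $\varepsilon$ changes $\ell$ by a constant. Let $d=\lceil\tau\ell\rceil$. Setting the inputs at lags $j\ge d$ to zero changes $F$ by at most $C\varepsilon$, so we treat $F$ as a function of $d$ variables.

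For $j<d$, let $n_j$ be the least odd integer not below $d\lambda^je^\ell$. Then $n_j\le3d\lambda^je^\ell$, and
$$\sum_{j<d}\frac{\lambda^j}{n_j}\le e^{-\ell},\qquad \ln M\le\frac\tau2\ell^2+C\ell\ln\ell,\quad\text{where }M=\prod_{j<d}(2n_j+1). \tag{15}$$

*Part (a).* Split $[-1,1]$ into $n_j$ equal cells, with interior endpoints $t_{j,1},\dots,t_{j,n_j-1}$. Put $t_{j,0}=-2$, $t_{j,n_j}=2$ and
$$\varphi_{j,i}(u)=\sigma(W(u-t_{j,i-1}))-\sigma(W(u-t_{j,i}))\ge0.$$
As $W\to\infty$, uniformly in $u\in[-1,1]$, the sum over $i$ tends to $1$. The weight of the cells whose midpoint is farther than $2/n_j$ from $u$ tends to $0$. Let $v_I$ be the vector of midpoints for $I=(i_0,\dots,i_{d-1})$. For large $W$, (1) and (15) give
$$\Big|F(v)-\sum_IF(v_I)\prod_j\varphi_{j,i_j}(v_j)\Big|\le C\varepsilon.$$

We realize the products by a tree of units, with $U_r=U_z=0$ and, for the moment, $z=0$. The root has level $d$ and constant value $\varepsilon$. A node at level $j+1$ consists of $n_j+1$ identical units, with reset gates $\sigma(W(u-t_{j,i}))$. Its $i$-th child has weights $1/4$ and $-1/4$ in $U_h$ on copies $i-1$ and $i$. Thus
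$$x_{\rm child}^+=\tanh\big(\varphi_{j,i}(u)\,x_{\rm parent}/4\big),\qquad \|U_h\|=1/2,\qquad \nu<1/2.$$
The leaf $I$ has value $\varepsilon4^{-d}(1-O(d\varepsilon^2))\prod_j\varphi_{j,i_j}(u_{k-1-j})$. The output weights $4^dF(v_I)/\varepsilon$ give accuracy $C\varepsilon$, since the products are nonnegative and sum to at most $1$. They also give $c\le C4^dM/\varepsilon$.

The map with $z=0$ is a $1/2$-contraction. A constant update gate $z>0$ therefore changes its trajectories by at most $4z$, which is negligible for small $z$.

If $\delta\le e^{-\ell}/(4d)$, no threshold lies in $[-\delta,\delta]$, because the $n_j$ are odd. As $W\to\infty$, $f(x,u)-f(x,0)$ then tends to zero uniformly for $|u|\le\delta$. The contraction factor is at most $3/4$ for $z\le1/2$, and $c$ does not depend on $W$ or $z$. Hence $\Gamma_\delta\to0$.

*A network for parts (b) and (c).* Following the structure of [7], consider linear filters
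$$s_{i,k}=(1-z_i)\sum_{l\ge0}z_i^lu_{k-1-l},\qquad z_i\in(0,1),$$
and a finite sum
$$\Phi(u,s)=\sum_l\gamma_l\,\sigma(w_lu+\theta_ls+\vartheta_l),\qquad \sum_l|\gamma_l|\le B,\quad\|\theta_l\|\le\bar K,$$
with rows $\theta_l$ and $B,\bar K\ge1$. Suppose that $|\Phi|\le C$ along trajectories. We claim that some certified GRU has
$$\xi_{k+1}=\Phi(u_k,s_k)+O(\bar K^{-2}),\qquad c\le CB\bar K. \tag{16}$$

Since $u=\frac12\int_{-1}^1\operatorname{sign}(u-t)\,dt$, the identity on $[-1,1]$ is a uniform limit of convex combinations of functions $\tanh(W(u-t))$. Each $s_i$ is therefore approximated arbitrarily well by a convex combination of units with these candidates and constant update gate $z_i$.

For each $l$, add a unit with constant value $1/2$ whose reset gate is the $l$-th sigmoid, evaluated at these combinations. Then $\|U_r\|\le\bar K$. Add an output unit with a sufficiently small constant update gate, and with weights $\mu\gamma_l/B$ in $U_h$ on the constant units, where $\mu=1/(\bar K+2)$. We have $U_z=0$ and $\nu\le\mu(\bar K/4+1)<1$. The output unit is arbitrarily close to $\tanh(\mu\Phi/(2B))$, and the output weight $2B/\mu$ gives (16).

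*Part (c).* Use the single filter $s=p$. If $Z$ is a standard logistic variable, then
$$\int_0^1\sigma\big(e^\ell(p-t)\big)\,d(t^\beta)=\mathbb E\min\{G(p-e^{-\ell}Z),1\}.$$
On $[-1,1]$ this differs from $G(p)$ by at most $\varepsilon\,\mathbb E|Z|^\beta$. Discretize the integral and substitute $p=\lambda p_k+(1-\lambda)u_k$. Then (16) applies with $B=1$ and $\bar K=e^\ell$.

*Part (b).* We use Fourier expansion as in [16], and recover past inputs from linear filters as in [17].

Extend $F$ by reflection to have period $4$ in each variable. Convolve in $v_j$ with a Jackson kernel, that is, a trigonometric probability density of degree at most $n_j$ and first absolute moment at most $C/n_j$. The result $\tilde F$ satisfies (1), and $|\tilde F-F|\le C\varepsilon$ by (15). It has at most $M$ frequencies, all of size $e^{O(\ell)}$. By Parseval and Cauchy–Schwarz, it is a combination of cosines of affine functions, with coefficients of absolute sum at most $C\sqrt M$.

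To recover the past inputs, take $z_i=\zeta i/q$ for $1\le i\le q$, where $\zeta=1/(8e)$ and $q\ge d$. Let $\alpha_{ji}$ be the coefficient of $z^j$ in the $i$-th Lagrange polynomial for these nodes. Then $\sum_i\alpha_{ji}z_i^l=\mathbf 1_{l=j}$ for $l<q$. Cauchy's estimate on $|z|=\zeta$ gives
$$\sum_i|\alpha_{ji}|\le\zeta^{-j}\sum_i\frac{(2q)^{q-1}}{(i-1)!(q-i)!}\le\zeta^{-j}(4e)^q.$$
For $j<d$, the sum $\sum_i\alpha_{ji}s_{i,k}/(1-z_i)$ thus differs from $u_{k-1-j}$ by at most $2\zeta^{-d}2^{-q}$. This is at most $e^{-\ell}$ for some $q=O(\ell)$, and the coefficients then have absolute sum $e^{O(\ell)}$. Substituting these sums in $\tilde F(u_k,u_{k-1},\dots)$ changes it by at most $C\varepsilon$.

It remains to replace the cosines by sigmoids. If $\cos T=0$ and $T\ge|a|$, integration by parts and the characteristic function of the logistic distribution give
$$\int_{-T}^T\sigma(a-t)\sin t\,dt=-\frac\pi{\sinh\pi}\cos a+O\big(e^{-(T-|a|)}\big).$$
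All arguments $a$ of the cosines have size $e^{O(\ell)}$. Choose $T=e^{O(\ell)}$ exceeding them by at least $\ell^3$, so that the total error is $O(\sqrt Me^{-\ell^3})=O(\varepsilon)$. After discretizing the integrals, (16) applies with $B=e^{O(\ell)}\sqrt M$ and $e^\ell\le\bar K=e^{O(\ell)}$. Together with (15), this proves (b). $\square$

### F. Proof of Theorem 9

Assumption 8 gives $\hat e_0\ge R_\delta/2$, and $\hat e_k\ge2^{-k}\hat e_0$ because $\rho_o\ge1/2$. By (7), feasibility at time $k$ implies
$$\Gamma_\delta\le2^kH. \tag{17}$$

For the plant (2), multiply the input weights by $\delta$, and $U_o$ and $b_o$ by $\delta^{-\beta}$. This does not increase $\nu$ or change $K$. By homogeneity of (2), the result is a model of the same plant with accuracy $\varepsilon\delta^{-\beta}$ and spread $\delta^{-\beta}\Gamma_\delta$. Theorem 4 therefore holds with $(\ell,\Gamma)$ replaced by $(\ell_\delta,\delta^{-\beta}\Gamma_\delta)$.

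Combine (17) at $k=0$ with (6), or with the rescaled form of (4). In both cases $\ell_\delta\le C'\sqrt{\ln(1/\delta)}$ for small $\delta$, where $C'$ may also depend on $H$ and on the bound for $K$. Since $\varepsilon=\delta^\beta e^{-\beta\ell_\delta}$, this proves (a). For unrestricted $K$, the rescaled form of (5) gives $\ell_\delta\le(\beta+o(1))\ln(1/\delta)$, which proves the last statement.

For fixed $\delta$, (4) and (6) give $\ln\Gamma_\delta\ge(\tau/4-o(1))\ell^2$ in the two cases of the theorem. Since $\ln2<1$, (17) fails for $k\le\tau\ell^2/4$ and small $\varepsilon$, which proves (b). The same bound with $\delta=1$, inserted in the second inequality of (7), proves (c). $\square$

### G. Proof of Proposition 11

Let $0<\mu\le\lambda/4$, $q=\lceil1/\mu\rceil$ and
$$\Phi(s)=\frac1q\sum_{l=1}^q\sigma\Big(\frac{s-l/q}\mu\Big).$$
Comparing the sums with integrals gives $\Phi(s)=s_++O(\mu)$ on $[-1,1]$, and $0\le\Phi'\le1+1/(4q\mu)\le5/4$ on $\mathbb R$. The network has three kinds of units.

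- A filter unit obeys $x_f^+=\lambda x_f+(1-\lambda)\tanh(\mu u)$.
- There are $q$ units with update gate $\lambda$ and candidate $1/2$. Their reset gates are the sigmoids of $\Phi$, evaluated at $s=\lambda x_f/\mu+(1-\lambda)u$.
- An output unit has update gate $\mu$, weights $\mu/(2q)$ in $U_h$ on those $q$ units, and output weight $c=4/\mu$.

Starting from the equilibrium, $x_f/\mu=p+O(\mu^2)$, and the candidate of the output unit is $\tanh(\mu\Phi(s)/4)$. Hence $\xi=y+O(\mu)$, which gives accuracy $\varepsilon$ for small $\mu$.

On all of $\mathcal X$, the absolute row sum of the Jacobian is at most $\mu+\mu/2+5\lambda/8\le\lambda$ for the output unit. It equals $\lambda$ for the other units. This proves the contraction.

Finally, suppose $|u_k|\le\delta$. Then $|x_f|\le\mu\delta$ and $|s|\le\delta$, and the $q$ units stay at $1/2$. The output unit is a convex combination of values $\tanh(\mu\Phi(s)/4)$ with $|s|\le\delta$, which lie in an interval of length at most $5\mu\delta/8$. Thus $R_\delta\le2\mu\delta$ and $\Gamma_\delta\le8\delta$. $\square$
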